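# A Short Proof That Wide Networks of Any Depth Follow Their Linearization

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee et al. (2019) stated that a fully-connected network of width $n$, trained on the squared loss, stays within $O(n^{-1/2})$ of its linearization for all time. The usual proofs control the Jacobian on a Euclidean ball around initialization. On such a ball a logarithmic loss is unavoidable, and the Lipschitz lemma behind the original argument fails as stated. We give a short proof of the theorem, with its original rate and hypotheses, by measuring parameter displacements in a different norm. The probabilistic estimates are the standard norm bound for Gaussian matrices and one fourth moment over the readout weights. The rest is one forward pass, one backward pass, and one linear inequality used twice. The same argument covers gradient descent and gradient flow, in both the NTK and the standard parameterization.

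## 1 Introduction

Much of the theory of wide neural networks rests on replacing a network by a model that is affine in its parameters. The standard reference for this step is Theorem 2.1 of Lee et al. [1]. It says that the gap between the two trained models and the drift of the tangent kernel are both $O(n^{-1/2})$, uniformly in time.

The difficulty lies in a single term. When the pre-activations of a layer change by $\Delta h$, the backpropagated vector $p$ acquires an error of size $\|p\odot\Delta h\|_2$, where $\odot$ is the entrywise product. If one knows only that the parameters moved a bounded Euclidean distance, the available bound is $\|p\|_\infty\|\Delta h\|_2$, of order $\sqrt{\log n/n}$. This allows for the whole displacement to land on one neuron, which training does not do. We use instead
$$\|p\odot\Delta h\|_2\le\|p\|_4\,\|\Delta h\|_4 .$$
Both factors are $O(n^{-1/4})$, and for the same reason. The vector $p$, and the first-order change of $h$ along the gradient of an output, are both images of the Gaussian readout weights under bounded matrices independent of those weights.

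This observation gives the following.

- **A first-order proof.** We need no Hessian, no tensor norms, no entrywise tail bounds and no Grönwall inequality.
- **The stated rate.** The bound is $O(n^{-1/2})$ with no logarithm, for every depth and output dimension, with all weights and biases Gaussian and trained.
- **One argument for all cases.** Discrete and continuous time, training and test inputs, and the two parameterizations are treated together. Every step size below $2/\lambda_{\max}$ is allowed, which includes the range in [1].
- **A reason for the change of norm.** An example in the Supplementary Material (SM) §B shows that the required Jacobian estimate is false on Euclidean balls.

### 1.1 Related work

Jacot et al. [2] introduced the neural tangent kernel (NTK) and showed that it is constant during training at infinite width. Lee et al. [1] formulated the quantitative theorem proved here. They argue through a local Lipschitz lemma for the Jacobian, separate convergence proofs for descent and flow, and a Grönwall comparison that is written out for the flow. We keep their strategy of confining the trajectory to a set on which the Jacobian is nearly constant.

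Zhai et al. [3] pointed out that the proof of that Lipschitz lemma is flawed. Their repair initializes the readout weights at zero. They prove the rate $n^{-1/4}$ and remark that $n^{-1/2+\epsilon}$ is attainable.

Liu et al. [4] provide the closest earlier estimate, and the simplest route we know of for the original initialization. They bound the Hessian on Euclidean balls by $n^{-1/2}$ up to logarithms, using norms of order-three tensors and $\ell_\infty$ norms of backpropagated vectors. The insight that linearity comes from these vectors being spread over many coordinates is theirs. Calvo-Ordoñez et al. [5] and Plenk et al. [6] build on this bound, which leads to a linearization error of order $(\log n)^c/\sqrt n$. Our Lemmas 1 and 2 replace the Hessian analysis.

Chizat et al. [7], Oymak and Soltanolkotabi [8], and Heckel and Soltanolkotabi [9] study general models with nearly constant Jacobian. Bounding the path length by the accumulated residual, and viewing training as a perturbed linear system, are standard in that line of work. SM §A.1 is a condensed form of this reasoning.

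Du et al. [10] use the $\ell_4$ norm of the readout vector in a kernel perturbation bound. The independence of the readout from the hidden layers is exploited by Allen-Zhu et al. [11] and Yang [12], among others. Here we apply it also to the direction in which the hidden layers move.

Huang and Yau [13] obtain a finer description of the kernel's motion under gradient flow for smoother activations. Mosig García [14] compares general architectures with their infinite-width dynamics over bounded training time, at rate $\sqrt{\log n/n}$. We do not know of an earlier complete proof of the logarithm-free statement under the hypotheses of [1].

## 2 Theoretical results

### 2.1 Notation and setup

The network has input dimension $n_0$, hidden widths $n_1=\dots=n_L=n$, and output dimension $n_{L+1}=k$. On an input $z$ it computes
$$x^0=z,\qquad h^l=W^lx^{l-1}+b^l,\qquad x^l=\phi(h^l),\qquad f(\theta,z)=h^{L+1}.$$
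At initialization all entries are independent, with $W^l_{ij}\sim\mathcal N(0,\sigma_\omega^2/n_{l-1})$ and $b^l_i\sim\mathcal N(0,\sigma_b^2)$.

The trained vector $\theta$ collects the variables $\omega^l,\beta^l$, where $W^l=a_l\omega^l$ and $b^l=c\,\beta^l$. There are two choices of scale.

- The *NTK parameterization* has $a_l=\sigma_\omega/\sqrt{n_{l-1}}$ and $c=\sigma_b$.
- The *standard parameterization*, in which $(W^l,b^l)$ are trained with learning rate $\eta/n$, is the same as training $\theta$ with learning rate $\eta$ and $a_l=c=n^{-1/2}$.

We use only that $a_l=O(n_{l-1}^{-1/2})$ and $c=O(1)$.

Let $(\mathcal X,\mathcal Y)$ be the training set, $g(\theta)=f(\theta,\mathcal X)-\mathcal Y$ the stacked residual, and $\mathcal L=\frac12\|g\|_2^2$ the loss. Write $J(\theta,z)=\partial f(\theta,z)/\partial\theta$. A subscript $t$ means evaluation at $\theta_t$, and an omitted input means all of $\mathcal X$. The empirical tangent kernel is $\hat\Theta_t=J_tJ_t^{\top}$, and $\hat\Theta_t(z,\mathcal X)=J_t(z)J_t^\top$.

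Set $[t]=t$ for gradient flow and $[t]=\lfloor t\rfloor$ for gradient descent. Both algorithms are then described by
$$\dot\theta_t=-\eta\,J_{[t]}^\top\, g_{[t]}. \tag{1}$$
For descent, (1) interpolates the iterates linearly. For the flow, the vector field is locally Lipschitz under Assumption 2 below, and $\int\|\dot\theta_t\|_2^2\,dt\le\eta\mathcal L(\theta_0)$. The solution therefore exists for all time.

The linearized network starts at $\theta^{\rm lin}_0=\theta_0$ and is trained in the same way:
$$f^{\rm lin}_t(z)=f_0(z)+J_0(z)(\theta_t^{\rm lin}-\theta_0),\qquad g_t^{\rm lin}=f_t^{\rm lin}(\mathcal X)-\mathcal Y,\qquad \dot\theta^{\rm lin}_t=-\eta J_0^\top g^{\rm lin}_{[t]}. \tag{2}$$

**Assumptions [1–3]**, all made in [1]:

1. The depth, the dimensions $n_0$ and $k$, and the finite training set are fixed as $n\to\infty$.
2. The activation $\phi$ is differentiable, and $\phi'$ is bounded and Lipschitz.
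3. The analytic kernel $\Theta$, defined as the limit in probability of $\hat\Theta_0$, has extreme eigenvalues $0<\lambda_{\min}\le\lambda_{\max}$.

For the existence of the limit defining $\Theta$, see [12, 15]. We use Assumption 3 only to locate the spectrum of $\hat\Theta_0$.

### 2.2 Wide networks stay close to their linearization

**Theorem 2.1.** *Under Assumptions [1–3], run gradient flow with any $\eta>0$, or gradient descent with $0<\eta<2/\lambda_{\max}$. For every $\varepsilon>0$ there are $C$ and $N$ such that, for every $n\ge N$ and every $x$ with $\|x\|_2\le1$, with probability at least $1-\varepsilon$,*
$$\sup_{t\ge0}\|f_t(x)-f_t^{\rm lin}(x)\|_2,\qquad \sup_{t\ge0}\frac{\|\theta_t-\theta_0\|_2}{\sqrt n},\qquad \sup_{t\ge0}\|\hat\Theta_t-\hat\Theta_0\|_F\ \ \le\ \frac{C}{\sqrt n}. \tag{3}$$
*On the same event, the first bound holds at every training input, $\sup_t\|\theta_t-\theta_t^{\rm lin}\|_2\le Cn^{-1/2}$, and the training residual decays exponentially.*

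The threshold in [1] is $\eta_{\rm critical}=2/(\lambda_{\min}+\lambda_{\max})<2/\lambda_{\max}$, so this contains Theorem 2.1 of [1].

### 2.3 Training is bounded in a stronger norm

Fix the test input $x$ and let $\mathcal Z=\mathcal X\cup\{x\}$. Let $A^l(z)=\partial h^l(z)/\partial\theta$, evaluated at $\theta_0$. For a parameter displacement $u$, define
$$\|u\|_*=\|u\|_2+n^{1/4}\max_{1\le l\le L,\ z\in\mathcal Z}\|A^l(z)u\|_4 . \tag{4}$$
This norm is determined by the initialization. A bound $\|u\|_*=O(1)$ says that $u$ has bounded length, and that its first-order effect on each hidden layer is spread over the neurons.

The proof, given in full in SM §A, has three steps.

1. The output gradients at initialization have bounded $*$-norm (Lemma 1).
2. On a $*$-ball of bounded radius, the Jacobian changes by $O(n^{-1/2})$ (Lemma 2).
3. Inside that ball, the residual obeys a stable linear equation with a small forcing term. Lemma 3, applied to $g$, shows that the trajectory never leaves the ball. Applied to $g-g^{\rm lin}$, it compares the two models.

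## 3 Discussion

Linearization requires control of the Jacobian only in the directions that training takes. The norm (4) records the one property of those directions that matters, and this property can be checked at initialization. After that the proof is deterministic, so the dependence between the trained and the initial weights never has to be analyzed.

The scope is that of the theorem in [1]. The loss is quadratic, the test input is fixed before the network is sampled, and Assumption 2 excludes ReLU. We have not tracked how the constants depend on the depth or on the size of the training set.

## References

[1] J. Lee, L. Xiao, S. S. Schoenholz, Y. Bahri, R. Novak, J. Sohl-Dickstein, J. Pennington. Wide neural networks of any depth evolve as linear models under gradient descent. NeurIPS 2019. arXiv:1902.06720.

[2] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS 2018. arXiv:1806.07572.

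[3] R. Zhai, C. Dan, Z. Kolter, P. Ravikumar. Understanding why generalized reweighting does not improve over ERM. ICLR 2023. arXiv:2201.12293.

[4] C. Liu, L. Zhu, M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. NeurIPS 2020. arXiv:2010.01092.

[5] S. Calvo-Ordoñez, J. Plenk, R. Bergna, Á. Cartea, J. M. Hernández-Lobato, K. Palla, K. Ciosek. A Gaussian process view on observation noise and initialization in wide neural networks. arXiv:2502.01556.

[6] J. Plenk, S. Calvo-Ordoñez, Á. Cartea, Y. Gal, M. van der Wilk, K. Ciosek. The neural tangent kernel for classification. arXiv:2605.17606.

[7] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS 2019. arXiv:1812.07956.

[8] S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? ICML 2019. arXiv:1812.10004.

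[9] R. Heckel, M. Soltanolkotabi. Denoising and regularization via exploiting the structural bias of convolutional generators. arXiv:1910.14634.

[10] S. S. Du, J. D. Lee, H. Li, L. Wang, X. Zhai. Gradient descent finds global minima of deep neural networks. ICML 2019.

[11] Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML 2019.

[12] G. Yang. Tensor programs II: neural tangent kernel for any architecture. arXiv:2006.14548.

[13] J. Huang, H.-T. Yau. Dynamics of deep neural networks and neural tangent hierarchy. arXiv:1909.08156.

[14] E. Mosig García. Quantitative limits of tensor programs for backward passes and gradient descent. arXiv:2612.37191.

[15] G. Yang. Scaling limits of wide neural networks with weight sharing: Gaussian process behavior, gradient independence, and neural tangent kernel derivation. arXiv:1902.04760.

[16] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

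---

# Supplementary Material

## A Kernel stability and closeness to the linearized network

An unmarked norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. The symbol $\lesssim$ hides deterministic constants that may depend on $\varepsilon$, $\eta$ and the fixed data of §2.1, but not on $n$, $t$ or $x$. We often use $\|v\|_4\le\|v\|$.

For an input $z$ and an output coordinate $j$, put $D^l=\operatorname{diag}\phi'(h^l)$. Backpropagation reads
$$\delta^{L+1}=e_j,\qquad p^l=(W^{l+1})^\top\delta^{l+1},\qquad \delta^l=D^lp^l\qquad(1\le l\le L), \tag{S1}$$
$$\nabla_{\omega^l}f^j=a_l\,\delta^l(x^{l-1})^\top,\qquad \nabla_{\beta^l}f^j=c\,\delta^l\qquad(1\le l\le L+1). \tag{S2}$$

**Lemma 1 (Initialization).** *For large $n$, with probability at least $1-\varepsilon/2$, the following hold for all $z\in\mathcal Z$, $1\le j\le k$ and $1\le l\le L$:*
$$\|W_0^{l+1}\|\lesssim1,\qquad \|x_0^l\|\lesssim\sqrt n,\qquad \|A^l\|\lesssim1, \tag{S3}$$
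$$\|g_0\|\lesssim 1,\qquad \|p_0^l\|_4\lesssim n^{-1/4},\qquad \|\nabla_\theta f_0^j(z)\|_*\lesssim1. \tag{S4}$$

**Lemma 2 (Stability of the Jacobian).** *Suppose (S3) and (S4) hold. For every $R$ there is a constant $C_R$, independent of $n$ and $x$, such that $\|\theta-\theta_0\|_*\le R$ implies*
$$\|J(\theta,z)-J(\theta_0,z)\|_F\le C_R\,n^{-1/2}\qquad\text{for all }z\in\mathcal Z.$$

**Lemma 3 (Forced linear dynamics).** *Let $\gamma>0$. Let $H$ be symmetric, with spectrum in $[\gamma,\infty)$ for the flow and in $[\gamma,2-\gamma]$ for descent. If $d$ is continuous and piecewise $C^1$, and $\dot d_t=-Hd_{[t]}+\xi_t$, then for every $S\geq0$,*
$$\gamma\int_0^S\|d_{[t]}\|\,dt\le\|d_0\|+\int_0^S\|\xi_t\|\,dt .$$

We first deduce the theorem and then prove the lemmas.

### A.1 Proof of Theorem 2.1

Let $\gamma=\frac12\eta\lambda_{\min}$ for the flow, and $\gamma=\frac12\min\{\eta\lambda_{\min},\,2-\eta\lambda_{\max}\}$ for descent. By Assumption 3, for large $n$ the matrix $H=\eta\hat\Theta_0$ satisfies the hypothesis of Lemma 3 with probability at least $1-\varepsilon/2$. We work on the intersection of this event with that of Lemma 1.

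By (S3), (S4) and the triangle inequality, there is a constant $K$ such that for all $u$, $v$ and $z\in\mathcal Z$,
$$\|g_0\|\le K,\qquad \|J_0(z)\|_F\le K,\qquad \|J_0^\top v\|_*\le K\|v\|,\qquad \|u\|_*\le Kn^{1/4}\|u\|. \tag{S5}$$
Set $R=4\eta K^2/\gamma$. Let $T\in(0,\infty]$ be the first time at which $\|\theta_t-\theta_0\|_*=R$.

**The trajectory stays in the ball.** For $t<T$, Lemma 2 applies to both $\theta_t$ and $\theta_{[t]}$. By (1) and the chain rule, for $z\in\mathcal Z$,
$$\dot f_t(z)=-\eta\hat\Theta_0(z,\mathcal X)\,g_{[t]}+\xi_t(z),\qquad \xi_t(z)=\eta\big(J_0(z)J_0^\top-J_t(z)J_{[t]}^\top\big)g_{[t]}. \tag{S6}$$
Lemma 2 and (S5) give
$$\|\xi_t(z)\|\lesssim n^{-1/2}\|g_{[t]}\|. \tag{S7}$$
In particular $\dot g_t=-Hg_{[t]}+\xi_t(\mathcal X)$, and $\|\xi_t(\mathcal X)\|\le\frac\gamma3\|g_{[t]}\|$ for large $n$. Apply Lemma 3 to $d=g$ for each finite $S\le T$, and move the forcing term to the left side. This gives
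$$\int_0^T\|g_{[t]}\|\,dt\le\frac{3K}{2\gamma}. \tag{S8}$$
Next write $J_{[t]}=J_0+(J_{[t]}-J_0)$ in (1). By (S5) and Lemma 2, for large $n$,
$$\|\dot\theta_t\|_*\le\eta K\big(1+n^{1/4}\|J_{[t]}-J_0\|\big)\|g_{[t]}\|\le2\eta K\|g_{[t]}\|.$$
Hence $\int_0^T\|\dot\theta_t\|_*\,dt\le3\eta K^2/\gamma<R$, which forces $T=\infty$.

So $\|\theta_t-\theta_0\|\le R$ for all $t$, which is the second bound in (3). The third follows from Lemma 2:
$$\|\hat\Theta_t-\hat\Theta_0\|_F\le(\|J_t\|+\|J_0\|)\,\|J_t-J_0\|_F\lesssim n^{-1/2}.$$

**The two models stay close.** By (S7) and (S8), $\int_0^\infty\|\xi_t(z)\|\,dt\lesssim n^{-1/2}$ for each $z\in\mathcal Z$. By (2) and (S6), the difference $d=g-g^{\rm lin}$ satisfies $d_0=0$ and $\dot d_t=-Hd_{[t]}+\xi_t(\mathcal X)$. Lemma 3 therefore gives $\int_0^\infty\|d_{[t]}\|\,dt\lesssim n^{-1/2}$. For every $z\in\mathcal Z$ and $t\ge0$,
$$\|f_t(z)-f_t^{\rm lin}(z)\|=\Big\|\int_0^t\big(-\eta\hat\Theta_0(z,\mathcal X)\,d_{[s]}+\xi_s(z)\big)\,ds\Big\|\lesssim n^{-1/2}.$$
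This completes the proof of (3). In the same way,
$$\|\theta_t-\theta_t^{\rm lin}\|=\eta\,\Big\|\int_0^t\big(J_0^\top d_{[s]}+(J_{[s]}-J_0)^\top g_{[s]}\big)\,ds\Big\|\lesssim n^{-1/2}.$$

Finally, apply (S11) and (S12) below to $g$, with $\|\xi_t(\mathcal X)\|\le\frac\gamma3\|g_{[t]}\|$. They give $\|g_t\|\le Ke^{-2\gamma t/3}$ for the flow, and $\|g_i\|\le K(1-2\gamma/3)^i$ at step $i$ of descent. For the flow, and for descent with $\eta<\eta_{\rm critical}$, we have $2\gamma/3=\eta\lambda_{\min}/3$, the decay rate stated in [1]. ∎

### A.2 Proof of Lemma 1

We use the following standard bound [16, Corollary 5.35]. An $m\times m'$ matrix of independent standard Gaussians has operator norm at most $\sqrt m+\sqrt{m'}+s$ with probability at least $1-2e^{-s^2/2}$.

**Operator norms.** Take $s=\sqrt n$. With probability $1-O(e^{-n/2})$,
$$\|W_0^1\|\lesssim\sqrt n,\qquad \|b_0^l\|\lesssim\sqrt n,\qquad \|W_0^{l+1}\|\lesssim1\qquad(1\le l\le L).$$
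Since $|\phi(h)|\lesssim1+|h|$, induction on $l$ gives $\|x_0^l\|\lesssim\sqrt n$.

A displacement $u$ of $\theta$ changes the weights and biases by amounts that satisfy
$$\|\Delta W^l\|\lesssim n_{l-1}^{-1/2}\|u\|,\qquad\|\Delta b^l\|\lesssim\|u\|. \tag{S9}$$
The chain rule gives
$$A^1u=\Delta W^1z+\Delta b^1,\qquad A^{l+1}u=W_0^{l+1}D_0^lA^lu+\Delta W^{l+1}x_0^l+\Delta b^{l+1}. \tag{S10}$$
By induction, $\|A^l\|\lesssim1$ for $l\le L+1$. This proves (S3). Since $A^{L+1}(z)=J_0(z)$, it also gives $\|\nabla_\theta f_0^j(z)\|\lesssim1$.

**Fourth moments.** Condition on layers $1,\dots,L$, and suppose that their weights and biases satisfy the bounds above. This fixes $x_0^l$, $D_0^l$ and $A^l$ for $l\le L$, whose bounds did not involve the readout layer. The $j$-th row of $W_0^{L+1}$, written as a column $w$, still has law $\mathcal N(0,\sigma_\omega^2I/n)$.

For a fixed $n\times n$ matrix $M$, each coordinate of $Mw$ is a centered Gaussian of variance at most $\sigma_\omega^2\|M\|^2/n$. Therefore
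$$\mathbb E\|Mw\|_4^4\le 3\sigma_\omega^4\|M\|^4/n .$$
For $l\le L$ and $z,z'\in\mathcal Z$, the two vectors that we must bound have the form $Mw$ with $\|M\|\lesssim1$:
$$p_0^l=(W_0^{l+1})^\top D_0^{l+1}\cdots(W_0^L)^\top D_0^L\,w,\qquad A^l(z')\,\nabla_\theta f_0^j(z)=A^l(z')A^L(z)^\top D_0^L(z)\,w .$$
In the first identity the product is empty when $l=L$. The second holds because $\nabla_\theta f_0^j(z)-A^L(z)^\top D_0^L(z)w$ is supported on the readout parameters, and the corresponding columns of $A^l(z')$ vanish.

Also, $\mathbb E\,f_0^j(z)^2=\sigma_\omega^2\|x_0^L\|^2/n+\sigma_b^2\lesssim1$. The number of choices of $(l,j,z,z')$ does not depend on $n$. By Markov's inequality and a union bound, with conditional probability at least $1-\varepsilon/4$, all these $\ell_4$ norms are $\lesssim n^{-1/4}$ and all $|f_0^j(z)|$ are $\lesssim1$. Together with $\|\nabla_\theta f_0^j(z)\|\lesssim1$, this gives (S4). The total failure probability is at most $\varepsilon/4+O(e^{-n/2})$. ∎

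### A.3 Proof of Lemma 2

In this proof constants may also depend on $R$. Fix $z$ and $j$, let $u=\theta-\theta_0$, and let $\Delta$ denote the value at $\theta$ minus the value at $\theta_0$. By (S9) and (S3), $\|\Delta W^{l+1}\|\lesssim n^{-1/2}$ and $\|W^{l+1}\|\lesssim1$ for $1\le l\le L$.

**Forward pass.** For $l\le L$ write $\Delta h^l=v^l+r^l$, where $v^l=A^lu$. By (S3) and the definition (4),
$$\|v^l\|\lesssim1,\qquad\|v^l\|_4\lesssim n^{-1/4}.$$
We have $r^1=0$. Subtracting (S10) from the recursion of the network gives
$$r^{l+1}=W_0^{l+1}\big(\Delta x^l-D_0^lv^l\big)+\Delta W^{l+1}\Delta x^l .$$
By Assumption 2, $\|\Delta x^l\|\lesssim\|v^l\|+\|r^l\|$, and for real $h,v,r$,
$$|\phi(h+v+r)-\phi(h)-\phi'(h)v|\lesssim|r|+v^2.$$
Hence
$$\|r^{l+1}\|\lesssim\|r^l\|+\|v^l\|_4^2+n^{-1/2}\big(\|v^l\|+\|r^l\|\big)\lesssim\|r^l\|+n^{-1/2}.$$
So $\|r^l\|\lesssim n^{-1/2}$ for all $l\le L$, and consequently
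$$\|\Delta h^l\|_4\lesssim n^{-1/4},\qquad\|\Delta x^l\|\lesssim1.$$

**Backward pass.** By (S1) and (S3), $\|\delta_0^l\|\lesssim1$. Moreover $\Delta\delta^{L+1}=0$ and
$$\Delta\delta^l=D^l(W^{l+1})^\top\Delta\delta^{l+1}+D^l(\Delta W^{l+1})^\top\delta_0^{l+1}+(\Delta D^l)\,p_0^l .$$
Since $\phi'$ is Lipschitz, the Cauchy–Schwarz inequality and (S4) bound the last term:
$$\|(\Delta D^l)\,p_0^l\|\lesssim\|\Delta h^l\odot p_0^l\|\le\|\Delta h^l\|_4\,\|p_0^l\|_4\lesssim n^{-1/2}.$$
Thus $\|\Delta\delta^l\|\lesssim\|\Delta\delta^{l+1}\|+n^{-1/2}$, and so $\|\Delta\delta^l\|\lesssim n^{-1/2}$ for all $l$.

Now use (S2). For $1\le l\le L+1$ we have $a_l\|x^{l-1}\|\lesssim1$ and $a_l\|\Delta x^{l-1}\|\lesssim n^{-1/2}$, where $\Delta x^0=0$ covers the case $l=1$. Therefore
$$\|\Delta\nabla_{\omega^l}f^j\|_F\le a_l\|x^{l-1}\|\,\|\Delta\delta^l\|+a_l\|\Delta x^{l-1}\|\,\|\delta_0^l\|\lesssim n^{-1/2},$$
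and $\|\Delta\nabla_{\beta^l}f^j\|=c\|\Delta\delta^l\|\lesssim n^{-1/2}$. Summing over $l$ and $j$ proves the lemma. ∎

### A.4 Proof of Lemma 3

For the flow, $t\mapsto\|d_t\|$ is locally Lipschitz and $d^\top Hd\ge\gamma\|d\|^2$. So for almost every $t$,
$$\frac{d}{dt}\|d_t\|\le-\gamma\|d_t\|+\|\xi_t\|. \tag{S11}$$
This includes times at which $d_t=0$, where the derivative on the left is zero if it exists. Integrating over $[0,S]$ gives the claim.

For descent, $\|I-H\|\le1-\gamma$. By convexity, $\|I-\tau H\|\le1-\tau\gamma$ for $0\le\tau\le1$. For each integer $i\ge0$ we have $d_{i+\tau}=(I-\tau H)d_i+\int_i^{i+\tau}\xi_t\,dt$, and hence
$$\|d_{i+\tau}\|-\|d_i\|\le-\gamma\tau\|d_i\|+\int_i^{i+\tau}\|\xi_t\|\,dt. \tag{S12}$$
Summing over the steps that make up $[0,S]$, the last of which may be partial, gives the claim. ∎

## B The Jacobian estimate fails on Euclidean balls

This section is not used in the proof. It shows that $\|\cdot\|_*$ cannot be replaced by $\|\cdot\|_2$ in Lemma 2.

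Take $L=2$, $n_0=k=1$, $\mathcal X=\{1\}$, $\phi=\sin$ and $\sigma_\omega=\sigma_b=1$. In both parameterizations $a_2=n^{-1/2}$. By the law of large numbers, $\|x_0^1\|^2/n\to q$ in probability for some $q>0$.

Let $i$ maximize $|W^3_{0,i}|$, and obtain $\theta$ from $\theta_0$ by adding $\pi\sqrt n\,x_0^1/\|x_0^1\|^2$ to row $i$ of $\omega^2$. Then $\|\theta-\theta_0\|\to\pi/\sqrt q$ in probability, and $h_i^2$ increases by exactly $\pi$. The gradient of $f$ with respect to that row is $n^{-1/2}W_{0,i}^3\cos(h_i^2)\,x_0^1$, so it changes sign. Hence
$$\sqrt n\,\|J(\theta)-J(\theta_0)\|_F\ \ge\ 2\,\big(\sqrt n\,|W_{0,i}^3|\big)\,|\cos h_{0,i}^2|\,\frac{\|x_0^1\|}{\sqrt n}.$$

The factor in parentheses is the largest absolute value of $n$ independent standard Gaussians, so it is asymptotic to $\sqrt{2\log n}$ in probability. The index $i$ is independent of the hidden layers, so $h_{0,i}^2$ converges in law to $\mathcal N(0,1+q)$. The right side therefore tends to infinity in probability, at rate $\sqrt{\log n}$.

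In the coordinates of §2.1, Lemma 1 of [1] asserts that $\|J(\theta)-J(\tilde\theta)\|_F\le Kn^{-1/2}\|\theta-\tilde\theta\|_2$, with high probability, on any Euclidean ball of fixed radius around $\theta_0$. The example contradicts this assertion. By §A, the theorem that was deduced from it holds nonetheless, at the rate originally stated.
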